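# Observability of Switched Affine Systems with Unknown Perturbations: Exact Conditions, Switching Cost and Noise Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, necessary and sufficient conditions are given for switching to reveal the current state of a switched affine system under bounded measurable perturbations of *unknown* size. The switching signal is known and may be chosen freely, the state does not jump, and no mode needs to be observable.

Finitely many switchings suffice if and only if a subspace $\mathcal K$, computed by linear algebra, is zero. In dimension $n$, at most $2^n-1$ intervals are then needed, and this number is attained. The best noise exponent over finite switching trajectories is found for every such system. For a prescribed linear function of the state, the same existence question is undecidable.

If the switching instants may accumulate, a weaker subspace condition is necessary and sufficient, for the state and for every linear function of it. Noise of size $\varepsilon$ then causes an error $O(\varepsilon^{2^{1-n}})$. For some two-mode systems, no switching signal and no observer improves this exponent. The results are applied to the multi-cell converter.

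## 1. INTRODUCTION

A multi-cell converter shares a high voltage among several switches by means of flying capacitors (Meynard and Foch, 1992). It is desirable to estimate the capacitor voltages from the load current alone. With three or more cells, no single switch configuration allows this, so the information must be collected across commutations. Observers of this kind were designed by Bejarano et al. (2010) and Defoort et al. (2011). The underlying property is the $Z(T_N)$-observability of Kang et al. (2009).

Liu et al. (2013) proposed an adaptive-gain sliding mode observer for this converter, intended for perturbations with unknown bounds. They assume that an observable hybrid time trajectory exists, and they verify this for the unperturbed model. Their perturbation is a function of the output error that vanishes with that error. A load variation need not vanish in this way, and it can imitate a change of the capacitor voltages. This raises a question that precedes any observer design. When does an observable hybrid time trajectory exist *in the presence of* perturbations, and how long and how sensitive to noise must it be?

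The existence question is classical in two special cases. Without switching, the answer is strong observability (Molinari, 1976; Hautus, 1983). Without perturbations, it is the subspace test of Sun et al. (2002). Observers for that case are given by Tanwani et al. (2013) and, for switched sensors, by Sakha and Kamalapurkar (2026).

When both are present, Bejarano and Pisano (2011) and Conte et al. (2021) give conditions for observer constructions. Boukhobza and Hamelin (2011) study generic observability of structured systems, and Gómez-Gutiérrez et al. (2015) treat unknown switching. Martinelli (2022) studies local observability of nonlinear systems whose unknown inputs are analytic in time. To the author's knowledge, the question above has not been answered for arbitrary mode matrices and for perturbations that can follow the switching.

In this paper, it is answered for switched affine systems with known, freely chosen switching and no state jumps. The quantity to be recovered is the state, or a linear function of it, at the end of the trajectory.

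1. A finite trajectory reveals the state if and only if a new subspace $\mathcal K$ is zero. The worst-case number of intervals is exactly $2^n-1$ (Theorem 1).
2. For a given linear function of the state, existence of a finite trajectory is undecidable (Theorem 2).
3. For each system with $\mathcal K=0$, the best noise exponent over finite trajectories is an explicit fraction, at least $1/n$ (Theorem 3).
4. Infinite trajectories of finite duration are strictly more powerful. They reveal exactly the linear functions that vanish on a subspace $\mathcal V\subset\mathcal K$. Their worst-case noise exponent is exactly $2^{1-n}$ (Theorems 4 and 5). For comparison, the worst case without switching is the exponent $1/n$ of exact differentiation (Levant, 2003).

Several tools are borrowed. The subspace $\mathcal V$ is the robust controlled invariant of Basile and Marro (1987), which also appears in disturbance decoupling (Yurtseven et al., 2012). Theorem 2 rests on a theorem of Mihailova (1958), and Theorem 3 on the canonical form of Morse (1973). The repeated interpolation in Theorem 4 resembles the lemma of Norris (1986). The need for accumulating switchings is analogous to Fuller's phenomenon in optimal control.

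Section 2 introduces the model, and Section 3 treats observability along finite trajectories. Section 4 presents the observer, its accuracy and the infinite trajectories. Section 5 returns to the converter.

## 2. MODELING OF THE PERTURBED SYSTEM

Consider a converter with $p\ge2$ cells and switch positions $S_j\in\{0,1\}$, and put $u_j=S_{j+1}-S_j$. Its load current $I$ and capacitor voltages $V_1,\dots,V_{p-1}$ satisfy

$$
L\dot I=-RI+ES_p-\sum_{j=1}^{p-1}u_jV_j+d,\qquad \dot V_j=\frac{u_j}{c_j}I+w_j,\qquad \dot d=w_0. \tag{1}
$$

The voltage $d$ represents a load variation with bounded derivative. For $j\ge1$, $w_j$ represents leakage or a capacitance error. Only $I$ is measured.

This is a switched affine system $\dot x=A_\sigma x+b_\sigma+D_\sigma w$. Since the switching signal is known, the response to $b_\sigma$ can be computed and subtracted. It is therefore enough to study

$$
\dot x=A_\sigma x+D_\sigma w,\qquad y=C_\sigma x+\eta,\qquad x\in\mathbb R^n,\quad \sigma(t)\in\{1,\dots,m\}, \tag{2}
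$$

on an interval $[0,T]$. The perturbation $w$ and the noise $\eta$ are measurable and bounded, and $x$ is absolutely continuous.

Vectors carry the maximum norm, and signals carry the essential supremum norm. The *size* of a solution $(x,w)$ is $\max(\|x\|,\|w\|)$, and its *output* is $C_\sigma x$. A solution is *silent* if its output vanishes almost everywhere.

The objective is to estimate $Zx(T)$ for a given matrix $Z$.

## 3. HYBRID OBSERVABILITY ANALYSIS

**Definition 1** (cf. Kang et al., 2009). A hybrid time trajectory $T_N=(i_1,\tau_1)(i_2,\tau_2)\cdots$ consists of $N\le\infty$ consecutive intervals. On the $l$-th interval, mode $i_l$ is active for a time $\tau_l>0$. The total duration $T=\sum_l\tau_l$ is finite. The sequence of modes is the *word* of the trajectory.

**Definition 2.** The function $Zx$ is *robustly $Z(T_N)$-observable* if every silent solution along $T_N$ satisfies $Zx(T)=0$. In that case $T_N$ is said to *reveal* $Zx$. The same term is used for a measurable switching signal.

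By linearity, this means that the noise-free measurement determines $Zx(T)$, whatever the perturbation. Kang et al. require the value at all times. The terminal value is used here because a perturbation can destroy information that later switchings restore.

Define

$$
U_0=\bigcap_i\ker C_i,\qquad U_{j+1}=U_j\cap\bigcap_iA_i^{-1}(U_j+\operatorname{Im}D_i), \tag{3}
$$

where $A_i^{-1}$ denotes the inverse image. Let $k$ be the first index with $U_{k+1}=U_k$, and put $\mathcal V=U_k$. If $U_0=\mathbb R^n$, then $k=0$. Otherwise $\dim U_0\le n-1$. In both cases $k\le n-1$.

Let $\mathcal V_i$ be the limit of (3) when only mode $i$ is used. Since $A_i\mathcal V_i\subset\mathcal V_i+\operatorname{Im}D_i$, there is a matrix $\bar A_i=A_i+D_iF_i$ that leaves $\mathcal V_i$ invariant. Let $\mathcal R_i$ be the smallest $\bar A_i$-invariant subspace containing $\mathcal V_i\cap\operatorname{Im}D_i$. The following fact is standard (Trentelman et al., 2001).

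**Lemma 1.** *A silent solution along $(i,\tau)$ from $x$ to $x'$ exists if and only if*

$$
x\in\mathcal V_i,\qquad x'\in e^{\bar A_i\tau}x+\mathcal R_i. \tag{4}
$$

*Proof.* If a solution in mode $i$ stays in a subspace $U$, then $A_ix\in U+\operatorname{Im}D_i$ almost everywhere, and by continuity everywhere. By induction in (3), a silent solution stays in $\mathcal V_i$. The silent solutions are thus the solutions of $\dot x=\bar A_ix+v$ in $\mathcal V_i$ with bounded $v(t)\in\mathcal V_i\cap\operatorname{Im}D_i$. The reachable subspace of this system, in any positive time, is $\mathcal R_i$. ∎

For a finite trajectory, a sequence $(x_0,\dots,x_N)$ satisfying (4) on every interval is called a *silent sequence*.

**Definition 3.** A subspace $K$ is *evasive* if, for every mode $i$,

$$
K\cap\mathcal R_i\ne0\qquad\text{or}\qquad\big(K\subset\mathcal V_i\ \text{ and }\ \bar A_iK\subset K+\mathcal R_i\big). \tag{5}
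$$

In the first case, the mode can silently create a state in $K$. In the second case, it can silently carry a state of $K$ to another one. The choice of $F_i$ does not matter, because two choices of $\bar A_i$ differ on $\mathcal V_i$ by a map into $\mathcal R_i$.

Start from $K=\mathbb R^n$. As long as some mode $i$ violates (5), replace $K$ by

$$
K\cap\mathcal V_i\cap\bar A_i^{-1}(K+\mathcal R_i).
$$

Each replacement lowers the dimension. An evasive subspace of $K$ meets this $\mathcal R_i$ only in zero, so it satisfies the second alternative and survives the replacement. The procedure therefore stops at the *largest evasive subspace*, denoted by $\mathcal K$. It takes at most $n$ replacements and polynomially many arithmetic operations.

The subspace $\mathcal V$ satisfies the second alternative for every mode, so $\mathcal V\subset\mathcal K$. If all $\mathcal R_i$ are zero, the two subspaces coincide.

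**Theorem 1.** *Consider the system (2).*

*(a) If $\mathcal K\neq0$, no finite trajectory reveals $x$.*

*(b) If $\mathcal K=0$, there is a word of length at most $2^n-1$ such that, for almost all durations, the only silent sequence is zero. These trajectories reveal $x$.*

*(c) For every $n$, there is a system with $n$ modes, a scalar output and $\mathcal K=0$ for which every trajectory revealing $x$ has at least $2^n-1$ intervals.*

*Proof.* (a) It is shown by induction on $N$ that some silent sequence ends in $\mathcal K\setminus\{0\}$. This is clear for $N=0$. Suppose that such a sequence ends at $x$, and append $(i,\tau)$.

If $\mathcal K\cap\mathcal R_i\ne0$, use instead the zero sequence followed by a nonzero point of this intersection. Otherwise $x\in\mathcal V_i\setminus\mathcal R_i$, and both $\mathcal R_i$ and $\mathcal K+\mathcal R_i$ are $\bar A_i$-invariant. Hence $e^{\bar A_i\tau}x$ lies in $\mathcal K+\mathcal R_i$ but not in $\mathcal R_i$. So (4) holds for some nonzero $x'\in\mathcal K$.

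(b) Call a finite trajectory $W$ *rigid* if a silent sequence is determined by its first entry and also by its last entry. The first entries then form a subspace $P$, and the last entries form a subspace $Q$. Both have the dimension of the space of silent sequences, which is called the *rank* of $W$. The empty trajectory is rigid of rank $n$.

Let $W$ be rigid of rank $r>0$. A rigid trajectory of smaller rank is constructed in each of two cases.

Suppose first that $P\ne Q$. Then $WW$ is rigid. A silent sequence of $WW$ is determined by its middle entry, which lies in $P\cap Q$. Its rank is therefore less than $r$.

Suppose now that $P=Q=K$. Since $\mathcal K=0$, some mode $i$ violates (5) for $K$. Consider $W(i,\tau)W$, and let $x,x'\in K$ be the entries at the ends of the middle interval. If $x=0$, then $x'\in K\cap\mathcal R_i=0$. If $x'=0$, then $x\in e^{-\bar A_i\tau}\mathcal R_i=\mathcal R_i$, so $x=0$. Thus $W(i,\tau)W$ is rigid, with rank

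$$
\dim\{x\in K\cap\mathcal V_i:\ e^{\bar A_i\tau}x\in K+\mathcal R_i\}.
$$

If this rank were $r$ for all $\tau>0$, then $K\subset\mathcal V_i$, and differentiation at $\tau=0$ would give $\bar A_iK\subset K+\mathcal R_i$. This contradicts the choice of $i$. Hence some $\tau$ lowers the rank.

Each step turns a length $N$ into at most $2N+1$. After at most $n$ steps, the rank is zero and the length is at most $2^n-1$. For the resulting word, the relations (4) form a homogeneous linear system whose matrix is analytic in the durations. It has full column rank for one choice of durations, and hence for almost all choices.

(c) In mode $n$, let $\dot x=0$ with output $x_1$. In mode $j<n$, let the output be zero and

$$
\dot x_l=w_l\quad(l<j),\qquad \dot x_j=x_{j+1},\qquad \dot x_l=0\quad(l>j).
$$

Then $\mathcal R_n=0$. For $j<n$, one may take $\bar A_j=A_j$, and $\mathcal R_j=\operatorname{span}(e_1,\dots,e_{j-1})$.

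Mode $n$ forces $x_1=0$ on $\mathcal K$. If $x_1,\dots,x_j$ vanish on $\mathcal K$ and $j<n$, then $\mathcal K\cap\mathcal R_j=0$. So $x_{j+1}e_j\in\mathcal K+\mathcal R_j$ for $x\in\mathcal K$, which forces $x_{j+1}=0$. Therefore $\mathcal K=0$.

Along a finite trajectory, let $\Lambda$ be the space of linear forms that vanish on the terminal values of all silent solutions. It has a basis

$$
x_l-a_lx_{l+1},\quad l\in\mathcal S,\qquad a_l\ge0,\quad a_n=0,
$$

where $\mathcal S\subset\{1,\dots,n\}$ is initially empty. Indeed, this triangular basis is updated as follows.

- An interval $(j,\tau)$ with $j<n$ deletes the elements of $\mathcal S$ below $j$. If $j\in\mathcal S$, it adds $\tau$ to $a_j$.
- Mode $n$ adjoins $x_1$ to $\Lambda$. Let $r$ be the least index that is outside $\mathcal S$ or has $a_r=0$. If $r\in\mathcal S$, then $x_1\in\Lambda$ already, and nothing changes. Otherwise $x_1$ and the forms of index below $r$ span the same space as $x_1,\dots,x_r$. Then $r$ is added to $\mathcal S$, and $a_1,\dots,a_r$ are set to zero.

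Let $q$ be the largest $l\in\mathcal S$ with $a_l=0$, or $q=0$ if there is none. Put

$$
\Phi=2^q-1+\sum_{l\in\mathcal S,\ l>q}2^l .
$$

A mode $j<n$ leaves $\Phi$ unchanged if $j<q$, increases it by one if $j=q$, and does not increase it if $j>q$.

If mode $n$ changes the basis, then $q>r$ or $q=0$. In the first case $\Phi$ is unchanged. In the second case the terms $2+\dots+2^{r-1}=2^r-2$ are replaced by $2^r-1$.

Thus each interval increases $\Phi$ by at most one. Initially $\Phi=0$. When $x$ is revealed, $\mathcal S=\{1,\dots,n\}$ and $\Phi=2^n-1$. ∎

**Remark 1.** Parts (a) and (b) use only relation (4) and the fact that $\mathcal R_i\subset\mathcal V_i$ are $\bar A_i$-invariant subspaces. They will be applied to other such triples in Section 4.

**Remark 2.** The exponential length is caused by the perturbations. If all $D_i$ vanish and $\mathcal V=0$, then (3) shows that each nonzero state produces a nonzero output within $n$ suitable intervals. Hence $n^2$ intervals suffice.

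The concept of $Z(T_N)$-observability also covers parts of the state. For these, no test like that of Theorem 1 exists.

**Theorem 2.** *There is a fixed system (2), with rational matrices, $A_i=0$ and $\mathcal V=0$, for which the following problem is undecidable: given a rational matrix $Z$, does some finite trajectory reveal $Zx$?*

*Proof.* Let $\Gamma$ be the direct product of two free groups of rank two. It has a subgroup $H=\langle g_1,\dots,g_r\rangle$ for which membership is undecidable (Mihailova, 1958).

The group $SL_2(\mathbb Z)$ contains a free group of rank two. So $\Gamma$ may be regarded as a group of block-diagonal integer matrices of determinant one in $\mathbb F=\mathbb R^{4\times4}$. As $\Gamma$ is torsion-free, it does not contain $-\mathrm{Id}$. Two proportional elements of $\Gamma$ are therefore equal.

Take the modes $0,1,\dots,r+1$ and $*$. For each unordered pair $\{i,j\}$ of distinct modes, let $X_{ij}$ be a copy of $\mathbb F$ if the pair does not contain $*$. If it contains $*$, let $X_{ij}$ be a copy of the line $\mathbb R\,\mathrm{Id}$. The state space is the direct sum of all the $X_{ij}$.

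Put $X_i=\bigoplus_{j\ne i}X_{ij}$, and define $\pi_i:X_i\to\mathbb F$ by

$$
\pi_*=0,\qquad \pi_0(x)=\sum_{j=1}^rg_jx_{0j}+x_{0,r+1}+x_{0*},\qquad \pi_i(x)=\sum_{j\ne i}x_{ij}\quad(1\le i\le r+1).
$$

Choose $A_i=0$, $\ker C_i=X_i$ and $\operatorname{Im}D_i=\ker\pi_i$. Then $\mathcal V\subset\bigcap_iX_i=0$.

In mode $i$, a silent solution stays in $X_i$, keeps $\pi_i(x)$ constant, and can reach any point with the same value of $\pi_i$. A switch from $i$ to $j\ne i$ occurs at a point of $X_i\cap X_j=X_{ij}$. Consequently, for a trajectory ending in a mode $i\ne*$, the silent terminal values form $\pi_i^{-1}(Y)$ for a subspace $Y\subset\mathbb F$, which evolves as follows.

- Until $*$ is first used, $Y=\mathbb F$. On leaving $*$, it becomes $\mathbb R\,\mathrm{Id}$.
- For $1\le j\le r$, a switch from $j$ to $0$ replaces $Y$ by $g_jY$. The opposite switch replaces it by $g_j^{-1}Y$.
- The other switches that avoid $*$ leave $Y$ unchanged.

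The word $0,r+1,j,0$ multiplies $Y$ by $g_j$, and its reverse multiplies $Y$ by $g_j^{-1}$. Hence the possible subspaces in mode $0$ are exactly $\mathbb F$ and the lines spanned by elements of $H$.

Given $g\in\Gamma$, compute a rational $Z$ with $\ker Z=\pi_0^{-1}(\mathbb Rg)\subset X_0$. A trajectory ending in a mode $i\ne0$ cannot reveal $Zx$, because $\ker\pi_i\not\subset X_0$. To see this, take a nonzero vector in $X_{ij}$ with $j\ne0$ and, if $i\ne*$, cancel its image by a vector in $X_{0i}$.

A trajectory ending in mode $0$ reveals $Zx$ exactly when $Y\subset\mathbb Rg$. Such a trajectory exists if and only if $g\in H$. ∎

## 4. OBSERVER DESIGN AND NOISE ACCURACY

**Assumption 1.** The noise satisfies $\|\eta\|\le\varepsilon$ for a known $\varepsilon\ge0$. The true solution has size at most $M$, where $M>0$ is *unknown*.

The observer returns $Z\hat x(T)$, where $(\hat x,\hat w)$ solves the convex problem

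$$
\text{minimize }\max(\|\hat x\|,\|\hat w\|)\quad\text{subject to}\quad\dot{\hat x}=A_\sigma\hat x+D_\sigma\hat w,\quad\|y-C_\sigma\hat x\|\le\varepsilon. \tag{6}
$$

The true solution is feasible, and the minimum is attained by weak-$*$ compactness. The bound $M$ is not used. For a fixed switching signal, define

$$
\omega(\varepsilon)=\sup\{|Zx(T)|:\ (x,w)\text{ is a solution of size at most }1,\ \|C_\sigma x\|\le\varepsilon\}. \tag{7}
$$

The signal reveals $Zx$ exactly when $\omega(0)=0$. The next lemma is the usual two-point argument of optimal recovery.

**Lemma 2.** *Under Assumption 1, the error of (6) is at most $2M\omega(\varepsilon/M)$. Every observer, even one that knows $M$, has worst-case error at least $M\omega(\varepsilon/M)$.*

*Proof.* The minimizer has size at most $M$. Its difference from the true solution has size at most $2M$ and output at most $2\varepsilon$. This gives the upper bound.

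A solution of size at most $M$ and output at most $\varepsilon$ is compatible with $y=0$, and so is its negative. Any estimate errs by at least $|Zx(T)|$ on one of the two. ∎

It remains to find how small $\omega$ can be made by switching. Below, $C$ and $c$ denote positive constants that do not depend on $\varepsilon$ or on the solution.

For finite trajectories, the canonical form of Morse (1973) is used. For each mode, there are matrices $F_i'$ and $G_i$, and bases of the state, input and output spaces, with the following property. Apart from redundant inputs and outputs, the system

$$
\dot x=(A_i+D_iF_i'+G_iC_i)x+D_iv,\qquad\text{with output }C_ix, \tag{8}
$$

is a direct sum of

1. a controllable block with no output;
2. a block with neither input nor output;
3. an observable block with no input;
4. integrator chains $\dot\xi_1=\xi_2,\ \dots,\ \dot\xi_q=v$, each with its own scalar input and its own output $\xi_1$.

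Assign the *weight* $0$ to the coordinates of block 1, the weight $1$ to those of block 3, and the weight $1-(j-1)/q$ to $\xi_j$ in a chain of length $q$. Block 2 has no weight. Let $\mathcal W$ consist of $1$ and the positive weights of all modes. Its elements are fractions with denominator at most $n$.

For $\alpha\in\mathcal W$, let $\mathcal R_i^\alpha$ be spanned by the coordinate directions of weight less than $\alpha$. Let $\mathcal V_i^\alpha$ be its sum with block 2. Let $\bar A_i^\alpha$ act as (8) on block 2 and as zero on the other blocks. Through (4) and (5), these triples define *$\alpha$-silent sequences* and a largest evasive subspace $\mathcal K^\alpha$.

Systems (2) and (8) have the same silent state trajectories. So, for the least $\alpha\in\mathcal W$, the $\alpha$-silent sequences are the silent sequences. By Theorem 1 and Remark 1, $\mathcal K=0$ implies $\mathcal K^\alpha=0$ for this $\alpha$.

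**Theorem 3.** *Let $Z$ be the identity and $\mathcal K=0$, and put*

$$
\alpha^*=\max\{\alpha\in\mathcal W:\ \mathcal K^\alpha=0\}\ \ge\ 1/n .
$$

*(a) For some word of length at most $2^n-1$ and almost all durations, $\omega(\varepsilon)\le C\varepsilon^{\alpha^*}$ on $[0,1]$.*

*(b) For every finite trajectory, $\omega(\varepsilon)\ge c\,\varepsilon^{\alpha^*}$ on $[0,1]$.*

*The constants depend on the system and the trajectory.*

*Proof.* (a) Take a solution as in (7). On an interval in mode $i$, it satisfies (8) with the bounded input $v=w-F_i'x$ and an additional forcing term $-G_iC_ix=O(\varepsilon)$. Subtract the response to this term, which is $O(\varepsilon)$. The remainder solves (8) with input $O(1)$ and output $O(\varepsilon)$.

Its block 3 is $O(\varepsilon)$ by observability. For the chains, use the Landau–Kolmogorov inequality on a bounded interval,

$$
\|f^{(r)}\|\le C\big(\|f\|+\|f\|^{1-r/q}\|f^{(q)}\|^{r/q}\big),\qquad 0\le r<q .
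$$

It shows that a coordinate of weight $\beta>0$ is $O(\varepsilon^\beta)$. Block 2 follows its autonomous equation.

Hence the values of $x$ at the ends of the intervals satisfy the linear equations of an $\alpha^*$-silent sequence up to $O(\varepsilon^{\alpha^*})$. By Theorem 1(b) and Remark 1, these equations have full column rank for some word of length at most $2^n-1$ and almost all durations. Thus $x(T)=O(\varepsilon^{\alpha^*})$.

(b) Since $\omega$ is nondecreasing, it suffices to treat small $\varepsilon>0$. If $\alpha^*=1$, scale any solution with $x(T)\ne0$ by $c\varepsilon$.

Otherwise let $\alpha$ be the next element of $\mathcal W$ above $\alpha^*$. Then $\mathcal K^\alpha\ne0$, so the proof of Theorem 1(a) gives an $\alpha$-silent sequence with $x_N\ne0$. Put $\lambda=\varepsilon^{\alpha^*}$.

On the $l$-th interval, join $\lambda x_{l-1}$ to $\lambda x_l$ by a solution of (8). Block 1 is steered by an input $O(\lambda)$, block 2 evolves freely, and block 3 is zero. In a chain of length $q$, the end values prescribe a Taylor polynomial for $\xi_1$ at each end. Multiply each polynomial by a smooth cutoff of width $h=\varepsilon^{1/q}$ that equals one near its end, and let $\xi_1$ be the sum.

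A term of degree $j-1$ occurs only if $1-(j-1)/q\le\alpha^*$, and its coefficient is $O(\lambda)$. For $0\le r\le q$, its contribution to $\xi_1^{(r)}$ is

$$
O(\lambda h^{j-1-r})=O(\varepsilon h^{-r}).
$$

So the output is $O(\varepsilon)$, and the states and inputs are $O(1)$.

The concatenated path solves (2), with $w=v+F_\sigma'x$, up to the forcing term $G_\sigma C_\sigma x=O(\varepsilon)$. Remove this term, keeping $w$ and the initial state. By Gronwall's inequality, the path changes by $O(\varepsilon)$. The result is a solution of (2) with size $O(1)$, output $O(\varepsilon)$ and terminal value $\lambda x_N+O(\varepsilon)$. Since $\alpha^*<1$, division by a constant proves the claim. ∎

When $\mathcal K\neq0$, the state may still be recovered by using several time scales. For $0<h\le1$, define the *bursts*

$$
\begin{aligned}
B_0(h)&=(1,h)(2,h)\cdots(m,h),\\
B_{j+1}(h)&=B_j(h^2)\,(1,h)\,B_j(h^2)\,(2,h)\cdots B_j(h^2)\,(m,h)\,B_j(h^2).
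\end{aligned} \tag{9}
$$

The burst $B_j(h)$ has $(m+1)^{j+1}-1$ intervals, with durations between $h^{2^j}$ and $h$.

**Theorem 4.** *Let $\mathcal V$ and $k\le n-1$ be given by (3).*

*(a) If $\mathcal V\not\subset\ker Z$, no measurable switching signal reveals $Zx$.*

*(b) If $\mathcal V\subset\ker Z$, the finite trajectory $B_k(h)$ satisfies $\omega(\varepsilon)\le Ch$ for $\varepsilon\le h^{2^k}$, with $C$ independent of $h$. Moreover, for each integer $l_0\ge0$, the infinite trajectory*

$$
B_k(2^{-l_0})\,B_k(2^{-l_0-1})\,B_k(2^{-l_0-2})\cdots
$$

*has duration $O(2^{-l_0})$, reveals $Zx$, and satisfies $\omega(\varepsilon)\le C\varepsilon^{2^{-k}}$ on $[0,1]$, where $C$ may depend on $l_0$.*

*Proof.* (a) For each $i$, choose $H_i$ such that $A_i+D_iH_i$ leaves $\mathcal V$ invariant. Solve $\dot x=(A_\sigma+D_\sigma H_\sigma)x$ backward from a point of $\mathcal V\setminus\ker Z$. This solution stays in $\mathcal V$, so it is silent.

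(b) The following claim is proven by induction on $j$. If a solution along $B_j(h)$ has size at most $1$ and output at most $h^{2^j}$, then

$$
\operatorname{dist}(x(t),U_j)\le Ch\quad\text{throughout the burst}. \tag{10}
$$

Note that $x$ varies by $O(h)$ during the burst. For $j=0$, each $|C_ix|$ is at most $h$ at some instant, and hence is $O(h)$ at all instants. This gives (10).

Now consider $B_{j+1}(h)$. The claim applies to each copy of $B_j(h^2)$. So $x$ is within $O(h^2)$ of $U_j$ at both ends of each long interval $(i,h)$, say $[s,s+h]$. If $\bar x$ and $\bar w$ are the averages over this interval, then

$$
\frac{x(s+h)-x(s)}h=A_i\bar x+D_i\bar w .
$$

Thus $A_i\bar x$ is within $O(h)$ of $U_j+\operatorname{Im}D_i$. The same holds for $A_ix(t)$, for every $t$ in the burst and every $i$. Consequently the linear map

$$
x\mapsto\Big(x\bmod U_j,\ \big(A_ix\bmod(U_j+\operatorname{Im}D_i)\big)_{i}\Big)
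$$

is $O(h)$ at $x(t)$. Its kernel is $U_{j+1}$, which proves (10). Taking $j=k$ gives the assertion for one burst.

In the infinite trajectory, the burst with $h=2^{-l}$ ends within time $O(h)$ of $T$. Hence $\omega(\varepsilon)\le C2^{-l}$ whenever $l\ge l_0$ and $\varepsilon^{2^{-k}}\le2^{-l}$. For $\varepsilon=0$, let $l\to\infty$. For $\varepsilon>0$, take the largest such $l$. If there is none, then $\varepsilon^{2^{-k}}>2^{-l_0}$, and the bound $\omega\le\|Z\|$ suffices. ∎

Each step of (3) costs a square root in this proof. The next theorem shows that the loss can be unavoidable. For $n\ge2$, consider the system with two modes and output $x_1$ given by

$$
\dot x_n=w_n,\qquad
\dot x_j=\begin{cases}x_{j+1},&\sigma\equiv j\pmod 2,\\ w_j,&\text{otherwise},\end{cases}\qquad 1\le j<n. \tag{11}
$$

**Theorem 5.** *The system (11) has $\mathcal V=0$. For every measurable switching signal on $[0,T]$, and for $Zx=x_n$ or $Zx=x$,*

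$$
\omega(\varepsilon)\ge\varepsilon^{2^{1-n}}\qquad\text{whenever}\quad\varepsilon^{2^{1-n}}\le\min(1,T).
$$

*If $n\ge3$, the state is revealed by an infinite trajectory but by no finite one.*

*Proof.* The coordinate $x_1$ vanishes on $U_0$. If $x_j$ vanishes on $U_{j-1}$, the mode congruent to $j$ forces $x_{j+1}$ to vanish on $U_j$. Hence $U_{n-1}=0$.

Put $\delta=\varepsilon^{2^{1-n}}$, and let $\chi_j(t)$ be the indicator of $\sigma(t)\equiv j\pmod2$. Set $x_n(t)=\max(0,t-T+\delta)$. For $j=n-1,\dots,1$, define

$$
\phi_j=\chi_jx_{j+1}-(1-\chi_j),\qquad x_j(t)=\max_{0\le s\le t}\int_s^t\phi_j .
$$

This is the Skorokhod reflection of $\int\phi_j$ at zero. The function $x_j$ is Lipschitz and nonnegative. The difference $x_j-\int_0^t\phi_j$ is nondecreasing, and it is locally constant where $x_j>0$. So, almost everywhere, $\dot x_j=\phi_j$ where $x_j>0$, and $0=\dot x_j\ge\phi_j$ where $x_j=0$.

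When $\chi_j=1$, one has $\phi_j=x_{j+1}\ge0$, so $\dot x_j=x_{j+1}$ in both cases. When $\chi_j=0$, one has $\dot x_j\in\{-1,0\}$. Thus $x$ solves (11) with $\|w\|\le1$.

It is now shown, by descending induction, that $\|x_j\|\le\delta^{2^{n-j}}$. First, $\|x_n\|=\delta$ and $\|x_{n-1}\|\le\int_0^Tx_n=\delta^2/2$. For $j\le n-2$, use $\chi_{j+1}=1-\chi_j$ and $x_{j+1}x_{j+2}\le1$ to obtain

$$
\frac{d}{dt}\frac{x_{j+1}^2}{2}=x_{j+1}\phi_{j+1}=(1-\chi_j)x_{j+1}x_{j+2}-\chi_jx_{j+1}\le-\phi_j .
$$

Integration over $[s,t]$ gives $\|x_j\|\le\|x_{j+1}\|^2/2$, as required.

The solution therefore has size at most $1$, output at most $\delta^{2^{n-1}}=\varepsilon$, and $x_n(T)=\delta$. This proves the lower bound.

An infinite trajectory reveals $x$ by Theorem 4. If a finite one did, Theorems 1 and 3 would give a trajectory with $\omega(\varepsilon)\le C\varepsilon^{1/n}$. For $n\ge3$ this contradicts the lower bound, because $2^{1-n}<1/n$. ∎

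**Remark 3.** The resulting bound on the worst-case error also holds when the switching is generated by deterministic feedback from $y$. It suffices to apply Theorem 5 and the proof of Lemma 2 to the signal generated by $y=0$.

**Remark 4.** Raising the frequency of a fixed pulse-width modulation cannot replace the separated time scales in (9). Take $n=4$ in (11), with periodic durations $\tau_1,\tau_2\le1$, and put $x_4=\delta=\min(1,\tau_2/\tau_1)$. Let $x_3$ rise from $-\delta\tau_1/2$ to $\delta\tau_1/2$ in mode 1 and return linearly in mode 2. Its integral over mode 2 is zero, so one can take $x_2=0$ in mode 1 and $x_1=0$ throughout. This silent solution has size at most $1$. Hence $\omega(0)\ge\delta$, however high the frequency.

## 5. APPLICATION TO THE MULTI-CELL CONVERTER

Consider (1) with the state $(I,V,d)$ and all $2^p$ switch configurations. Let $J\subset\{0,\dots,p-1\}$ be the set of perturbed channels. Thus $w_j$ is an arbitrary bounded signal for $j\in J$, and is zero otherwise.

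**Proposition 1.** *For every $J$, an infinite trajectory reveals the state of (1), with $\omega(\varepsilon)\le C\sqrt\varepsilon$ on $[0,1]$. A finite trajectory reveals it if and only if $|J|\le1$. The best exponent over finite trajectories is $1$ when $J$ is empty and $1/2$ when $|J|=1$.*

*Proof.* The values of $u=(u_1,\dots,u_{p-1})$ include $0$, $\pm e_j$ and $e_j-e_l$. The subspace $U_0=\{I=0\}$ contains every $\operatorname{Im}D_i$. Therefore

$$
U_1=\{I=0,\ u\cdot V=d\text{ for all }u\}=0,
$$

and Theorem 4 applies with $k=1$.

For one mode, $\mathcal V_i=\{I=0,\ u\cdot V=d\}$, and $A_i$ vanishes on this subspace. So $\mathcal R_i=\mathcal V_i\cap\operatorname{Im}D_i$. If $|J|\ge2$, every $\mathcal R_i$ is nonzero. Then the whole state space is evasive, and no finite trajectory reveals the state.

If $J\subset\{0\}$, every $\mathcal R_i$ is zero and $\mathcal K=\mathcal V=0$. If $J=\{j\}$ with $j\ge1$, the modes with $u_j\ne0$ have $\mathcal R_i=0$, so $\mathcal K\subset\mathcal V_i$ for those modes. The choices $u=\pm e_j$ and $u=e_j-e_l$ then give $\mathcal K=0$.

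If $J$ is empty, then $\mathcal W=\{1\}$. If $|J|=1$, the perturbation has relative degree two in the modes with $\mathcal R_i=0$ and does not reach the output in the others. Hence $\mathcal W=\{1/2,1\}$ and every $\mathcal R_i^1$ is nonzero. Thus $\mathcal K^1\ne0$ and $\alpha^*=1/2$. ∎

In this model, finitely many commutations can therefore reject a varying load, or the leakage of one capacitor, exactly. Exact rejection of both requires infinitely many commutations. A single burst with dwell time $h^2$ rejects them up to an error $O(Mh)$, provided that $\varepsilon\le Mh^2$.

## 6. CONCLUSIONS

In this paper, the existence of a hybrid time trajectory that reveals the terminal state was characterized for switched affine systems with unknown bounded perturbations and known, freely chosen switching. Finite trajectories are governed by $\mathcal K$ and need $2^n-1$ intervals in the worst case. Infinite trajectories are governed by $\mathcal V$, and their worst-case noise exponent is $2^{1-n}$. For a linear function of the state, the finite problem is undecidable, while the infinite problem is a subspace inclusion.

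The observer (6) is within a factor of two of the best worst-case error and needs no perturbation bound. It does need the noise bound, and it processes the recorded output as a batch. When infinite trajectories are allowed, the exponent has been proven optimal only in the worst case over systems. Its best value for each individual system remains open.
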